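# Catastrophic overfitting can be induced in PGD training of linear classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In catastrophic overfitting (CO), adversarial training first gains robustness and then loses it, while accuracy against the training attack stays high. Ortiz-Jimenez et al. (2023) induced CO in single-step training by adding a label-dependent sign pattern to the images. They traced it to growing non-linearity, and used multi-step PGD training as the control that does not fail. We ask whether an injected pattern can break this control too, and prove that it can, even for plain softmax regression. For a general family of four-class datasets, a suitable pattern slightly stronger than the attack radius turns PGD training into standard training after finitely many iterations. This holds for any number of attack steps, and the curvature of the loss stays bounded. On an explicit dataset, robust accuracy falls from 99% to zero while PGD accuracy ends at 99% or more. Without the pattern, the same algorithm stays robust forever. With random starts and restarts, the failure lasts for a time exponential in the number of pixels, and this order is tight.

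## 1 Introduction

Adversarial training (AT) fits a classifier to perturbed inputs, which are usually computed by projected gradient descent (PGD) (Madry et al., 2018). Replacing PGD by the single-step attack FGSM (Goodfellow et al., 2015) saves computation but can lead to CO (Wong et al., 2020). In the usual account, the network becomes so non-linear that one gradient step no longer finds a good perturbation. Two safeguards follow from this account: take more steps, or keep the model locally linear.

Ortiz-Jimenez et al. (2023) showed that CO can be switched on through the data. They replace each image $x$ by $x+\beta v(y)$, where $v(y)$ is a sign pattern determined by the label. FGSM-AT then collapses when $\beta$ is close to the attack radius $\epsilon$, whereas PGD-AT does not. One of their experiments, however, casts doubt on the safety of PGD. On their highest-resolution dataset, the collapsed FGSM models also fooled PGD at evaluation. This raises a question: *can an injected feature induce CO in PGD training itself?*

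We show that it can, with both safeguards in place at once:

*An injected feature can absorb the whole budget of the attack. PGD then does nothing but erase it, and the remaining features are learned as if there were no adversary.*

Our contributions are:

(i) We prove that, on a general family of injected datasets, PGD-AT of a linear classifier started from zero converges in direction to the *standard* max-margin classifier. The bounds are uniform in the number of attack steps.

(ii) We give an explicit dataset on which the injection causes a complete loss of robustness, with no explosion of curvature.

(iii) We show that random starts need exponentially many iterations to undo the effect, whereas a single step towards a random target class avoids the trap.

**Outline.** Section 2 fixes the training procedure and reviews earlier work. Section 3 states the main results. Section 4 studies curvature, Section 5 summarizes the mechanism, and Section 6 examines prevention. All proofs are in the appendices.

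## 2 Preliminaries and related work

We study softmax regression, with logits $\langle w_y,x\rangle$ and cross-entropy loss $\mathcal L$. PGD with $K\ge1$ steps of sizes $\eta_k>0$ computes

$$\delta(k+1)=\operatorname{clip}_{[-\epsilon,\epsilon]}\big(\delta(k)+\eta_k\operatorname{sign}\nabla_x\mathcal L(x+\delta(k),y)\big),$$

where $\operatorname{sign}0=0$. We allow two versions, each with enough total step length to reach any corner of the ball.

- **Zero start:** $\delta(0)=0$ and $\sum_k\eta_k\ge\epsilon$. FGSM is the case $K=1$.
- **Random start:** $\delta(0)$ is uniform on the ball and $\sum_k\eta_k\ge2\epsilon$. Among $R$ independent runs, the first with the largest final loss is kept.

PGD-AT starts from zero weights and takes full-batch gradient steps on the attacked inputs. For random starts, the gradient is averaged over the randomness of the attack. *Robust accuracy* always means accuracy under the worst perturbation. Norms without a subscript are Euclidean.

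CO is commonly attributed to a loss of local linearity (Andriushchenko & Flammarion, 2020). Later accounts emphasize label information carried by the perturbation (He et al., 2023) and a resemblance to backdoors (Zhao et al., 2026). He et al. also observed CO experimentally in multi-step training of deep networks with large step sizes. We know of no earlier example of CO in a linear classifier. With two classes it is impossible, because FGSM is then exact, and AT on robustly separable data converges to the robust max-margin direction (Li et al., 2020).

The closest theoretical work is Gowal et al. (2019). They showed that untargeted PGD can miss adversarial examples of a *fixed* multiclass linear model by pursuing the wrong class. Related failures of evaluation arise from imbalanced gradients (Ma et al., 2020) and dummy classes (Yu et al., 2026). We prove that adversarial training *drives itself* into such a state, on every sample, and stays there.

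Tao et al. (2022) also perturb the data so that AT returns a standard classifier. Their classifier is optimal for the perturbed training distribution, and it fails because the test distribution differs. In our setting, the classifier loses robustness on its own training distribution.

## 3 Inducing catastrophic overfitting with any number of steps

**The injected dataset.** We superimpose two binary tasks on the same pixels. For $u,z\in\mathbb R^n$, let $[u,z]$ be the image with left half $u+z$ and right half $u-z$, where each entry is repeated on a *block* of $N$ pixels. The number $N$ sets the resolution. The $i$-th left and right blocks form *pair* $i$.

Let $P$ be any finitely supported distribution of *templates* $(u,z)$. Draw a template and an independent uniform label $y=(a,b)\in\{\pm1\}^2$. The dataset $\mathcal D$ consists of the images $x=[au,bz]$. Given a pattern $s\in\{\pm1\}^n$, the injected dataset $\widetilde{\mathcal D}_\beta$ consists of

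$$\widetilde x=x+\beta v(y),\qquad v(y)=[0,bs]\in\{\pm1\}^{2nN}.$$

The injected feature carries no information about $a$, and it is orthogonal to the part of the image that does. Nevertheless, it is the robustness of $a$ that will be lost.

**Training has two heads and one attack.** Write $\ell(m)=\log(1+e^{-m})$ and $g=-\ell'$. For a perturbation $\delta$, let $p_i$ and $q_i$ be half the sum and half the difference of its means on the left and right blocks of pair $i$. Then $|p_i|+|q_i|\le\epsilon$.

**Proposition 3.1 (Reduction).** *Train all four weight vectors with learning rate $\lambda/(2N)$. At every iteration $t$ they have the form $w_{(a,b)}=[a\alpha^t,b\rho^t]/(4N)$ with $\alpha^t,\rho^t\in\mathbb R^n$. All labels behave alike, and for the label $(+,+)$ the loss is*

$$\mathcal L=\ell\big(\alpha\cdot(u+p)\big)+\ell\big(\rho\cdot(z+\beta s+q)\big).$$

*If $g_A$ and $g_B$ denote the values of $g$ at these two margins, then*

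$$\alpha^{t+1}=\alpha^t+\lambda\,\mathbb E[g_A\,(u+p)],\qquad \rho^{t+1}=\rho^t+\lambda\,\mathbb E[g_B\,(z+\beta s+q)].\tag{1}$$

In particular, a sample is robust at radius $r$ exactly when $\alpha\cdot u>r\|\alpha\|_1$ and $\rho\cdot(z+\beta s)>r\|\rho\|_1$.

**One separable task and one noisy task.** We make two assumptions.

- **(A1)** Some $\alpha^\circ$ satisfies $\alpha^\circ\cdot u\ge1+\epsilon\|\alpha^\circ\|_1$ for every template.
- **(A2)** $\epsilon<\beta<\gamma$, where $\gamma=\min_{\|\rho\|_1=1}\max_z(-\rho\cdot z)$ and the maximum is over templates.

The first says that $a$ can be classified robustly by a linear rule. In the second, $\gamma$ is an $\ell_\infty$ counterpart of the interaction coefficient of Ortiz-Jimenez et al. It requires that, in every direction, some image outweighs the injection. Such images may be arbitrarily rare.

Define

$$A(\alpha)=\mathbb E\,\ell(\alpha\cdot u),\qquad B_s(\rho)=\mathbb E\,\ell\big(\rho\cdot(z+(\beta-\epsilon)s)\big).$$

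Their sum is the standard loss on $\widetilde{\mathcal D}_{\beta-\epsilon}$. Under (A2), $B_s$ has a unique minimizer $\rho_s$. We call $s$ *aligned* if $\operatorname{sign}\rho_s=s$.

**Proposition 3.2 (Aligned patterns exist).** *Under (A2), every pattern $s$ that minimizes $\min_\rho B_s(\rho)$ is aligned.*

**PGD training becomes standard training.** Let $\alpha_{\rm mm}$ be the unit vector maximizing $\min_u\alpha\cdot u$. This is the direction found by training with no adversary (Soudry et al., 2018).

**Theorem 3.3.** *Assume (A1) and (A2), and let $s$ be aligned. For every sufficiently small $\lambda>0$ there are constants $T,N_0,c>0$ and a function $\omega(t)\to0$ with the following property. These quantities, and the threshold on $\lambda$, do not depend on $N$, $K$, $R$ or the attack step sizes.*

*Run PGD-AT on $\widetilde{\mathcal D}_\beta$. For the zero start, put $t_{\max}=\infty$. For random starts, assume $N\ge N_0$ and $R\le e^{cN}$, and put $t_{\max}=e^{cN}$. Then, for $T\le t\le t_{\max}$:*

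*(i) Every zero-start PGD attack on the current model returns exactly $-\epsilon v(y)$ on every sample. On each sample, every random-start attack with at most $e^{cN}$ runs does so with probability at least $1-4ne^{-3cN}$.*

*(ii) We have $\operatorname{sign}\rho^t=s$, $\alpha^t\cdot u>0$ for every template, and*

$$\Big\|\frac{\alpha^t}{\|\alpha^t\|}-\alpha_{\rm mm}\Big\|\le\omega(t).$$

*For the zero start, training from iteration $T$ onwards is exactly standard training on $\widetilde{\mathcal D}_{\beta-\epsilon}$. Moreover, $\rho^t\to\rho_s$ and $\|\alpha^t\|\to\infty$.*

The limiting direction does not depend on $\epsilon$. Whenever standard training is vulnerable on the task $a$, so is PGD-AT on the injected data.

**The injection causes the collapse.** The next result supplies the control experiment and the initial robust phase. We normalize $\epsilon=1$.

**Theorem 3.4.** *Let $\beta\in(1,2)$, $\theta\in(0,1]$ and $\sigma\in(0,1/8]$. There is an explicit $P$ satisfying (A1) and (A2) for which every pattern with $s_1=1$ is aligned. For such a pattern, each training procedure covered by Theorem 3.3 behaves as follows.*

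*(i) On $\mathcal D$, robust accuracy is at least $1-\sigma$ at every iteration $t\ge1$.*

*(ii) On $\widetilde{\mathcal D}_\beta$, robust accuracy is at least $1-\sigma$ for $1\le t\le c_\theta/(\sigma\lambda)$, where $c_\theta>0$ depends only on $\theta$.*

*(iii) There is a time $T_1$, independent of $N$ and of the attack, such that on $\widetilde{\mathcal D}_\beta$ robust accuracy is zero for $T_1\le t\le t_{\max}$, even at radius $\theta$. At these iterations, clean accuracy and PGD accuracy at radius $1$ are at least $1-\sigma$. For random-start evaluation, subtract $4ne^{-3cN}$.*

Taking $\sigma=0.01$ gives the figures in the abstract. In this example one template has mass $1-\sigma$, so robust accuracy falls from at least $1-\sigma$ to at most $\sigma$ in a single iteration.

## 4 Geometry of the collapse

Two standard diagnostics of CO are curvature and gradient alignment. The first is the top eigenvalue of the input Hessian of the loss, averaged over clean samples (Ortiz-Jimenez et al., 2023). The second is the cosine between the input gradients at a sample and at a uniformly random point of its ball (Andriushchenko & Flammarion, 2020). Neither reflects the growing failure here.

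**Proposition 4.1.** *In Theorem 3.3 with the zero start, the curvature converges to a finite limit. For each sample, the gradient alignment tends to $1$, outside a set of random points of probability at most $4ne^{-4cN}$. If $\alpha_{\rm mm}\cdot u<\epsilon\|\alpha_{\rm mm}\|_1$ for some template, the true adversarial loss tends to infinity, while the PGD loss is non-increasing from iteration $T$ onwards.*

## 5 A mechanistic explanation

The proof of Theorem 3.3 follows four events.

(i) Whatever the attack does, the classifier becomes confident about $a$. The share of this task in the input gradient becomes small.

(ii) The task $b$ cannot be fitted perfectly, so its share stays bounded below. The injection spreads that share over *every* pixel.

(iii) A pair of blocks cannot be spent fully on both tasks, since $|p_i|+|q_i|\le\epsilon$. PGD spends every pair on $b$. This leaves the margin of $a$ essentially unchanged, so further steps make the same choice.

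(iv) The task $a$ is now trained without an adversary. Its confidence keeps growing, which keeps PGD away as its robustness disappears.

The main difficulty is the period before (iii), when a single PGD run can switch between the tasks many times. Lemma B.2 controls this uniformly in the number of steps.

## 6 Analysis of prevention methods

**Random starts help exponentially slowly.** A random start occasionally lands near the worst perturbation. This eventually restores robustness on $a$, so the horizon $e^{cN}$ in Theorem 3.3 is optimal up to the constant $c$. Call an iterate *$r$-vulnerable* if $\alpha\cdot u\le r\|\alpha\|_1$ for some template.

**Proposition 6.1.** *Consider random-start training as in Theorem 3.3, continued indefinitely. For every $r<\epsilon$ there is $C_r$, independent of $N$ and of the attack, such that at most $e^{C_rN}\log^2t$ of the first $t\ge2$ iterates are $r$-vulnerable.*

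**One targeted step avoids the trap.** Consider the single-step attack $\delta=\epsilon\operatorname{sign}(w_{y'}-w_y)$, where $y'\ne y$ is uniformly random. Training with random targets goes back to Kurakin et al. (2017).

**Proposition 6.2.** *Under (A1) and for small $\lambda$, training with this attack has at most $C\log^2t$ iterates that are $\epsilon$-vulnerable among the first $t\ge2$. The constant $C$ does not depend on $N$.*

## 7 Concluding remarks

Feature injection can induce CO against an attack with arbitrarily many steps, in a model with linear logits and a convex loss. Hence neither a single-step attack nor a non-linear network is necessary for CO.

The results concern symmetric datasets, zero initialization and full-batch gradients, with no clipping to a pixel range. The constants are not optimized, and the collapse time $T_1$ can be large. We do not claim that this mechanism drives CO in deep networks. It does suggest a test for the high-resolution models of Ortiz-Jimenez et al., which resisted PGD but not AutoAttack: if the mechanism is the same, PGD aimed at a suitable class should break them.

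## A Reduction to two heads and existence of aligned patterns

Throughout the appendices, $\pi$ is the smallest mass of a template. The number $G\ge1$ bounds $\|u+p\|$ and $\|z+\beta s+q\|$ whenever $\|p\|_\infty,\|q\|_\infty\le\epsilon$.

We use the following elementary facts. Both $\ell$ and $\log g$ are decreasing and 1-Lipschitz. We have $\ell''\le g\le\min(1,\ell)$ and $\ell=-\log(1-g)$. For $m\ge0$, we have $e^{-m}/2\le\ell(m)\le e^{-m}$.

**Proof of Proposition 3.1.** Consider three kinds of symmetry:

- permuting the pixels within a block;
- exchanging the two halves while negating $b$;
- negating the image together with $a$ and $b$.

They preserve the dataset and the law of the starts, and they commute with signs and clipping. The zero initialization is invariant under them, so all iterates are too. Invariant weights have exactly the stated form.

On a perturbed sample with label $(+,+)$, the logit of class $(a',b')$ is

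$$\tfrac12a'\,\alpha\cdot(u+p)+\tfrac12b'\,\rho\cdot(z+\beta s+q).$$

The softmax therefore factorizes, which gives the loss. Now multiply the update of $w_{(a',b')}$ by $a'$ and sum over the classes. This gives

$$\frac1N[\alpha^{t+1}-\alpha^t,0]=\frac{\lambda}{2N}\,\mathbb E[2a\,g_A\,(\widetilde x+\delta)].$$

Taking half-sums of block means and using the symmetry between labels yields the first update in (1). The second follows in the same way, with $b'$ and half-differences. ∎

**Proof of Proposition 3.2.** By (A2), $B_s(\rho)\ge\pi(\gamma-\beta+\epsilon)\|\rho\|_1$. So $B_s$ is coercive and the vectors $z+(\beta-\epsilon)s$ span $\mathbb R^n$. Hence $B_s$ is strictly convex and has a unique minimizer.

Let $s$ minimize $\min B_s$, put $\rho=\rho_s$, and let $s'$ be $s$ with coordinate $i$ negated. If $s_i\rho_i<0$, then $B_{s'}(\rho)<B_s(\rho)$, which is impossible. If $\rho_i=0$, then $B_{s'}(\rho)=B_s(\rho)$, so $\rho$ minimizes both functions. But their $i$-th partial derivatives at $\rho$ differ by $2(\beta-\epsilon)s_i\,\mathbb E\ell'\ne0$. Thus $s_i\rho_i>0$. ∎

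## B Analysis of a single PGD run

**Regular starts.** Let $U$ have the law of one pixel of the start, so $U=0$ or $U$ is uniform on $[-\epsilon,\epsilon]$. Fix $\tau>0$. Call a start *regular* if, in every block, its empirical distribution function is uniformly within $\tau$ of that of $U$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the failure probability in one block by $2e^{-2N\tau^2}$. Hence all $R$ starts are regular except with probability at most

$$\zeta=4nRe^{-2N\tau^2}.$$

The zero start is always regular, and for it we put $\zeta=0$.

Fix the weights, a template and a regular run. The gradient is constant on blocks. After $k$ steps, all pixels of a block have therefore been moved by the same continuous non-decreasing map $\phi:[-\epsilon,\epsilon]\to[-\epsilon,\epsilon]$. Call the integral of $\phi$ against the law of $U$ the *ideal mean* of the block. By integration by parts, it is within $2\epsilon\tau$ of the actual mean. Defining $\bar p(k),\bar q(k)$ from the ideal means, we get

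$$\|p(k)-\bar p(k)\|_\infty\le2\epsilon\tau,\qquad\|q(k)-\bar q(k)\|_\infty\le2\epsilon\tau.\tag{2}$$

Let $D_i(k)=-\alpha_i\bar p_i(k)$ be the damage that pair $i$ does to the margin of $a$. Call pair $i$ *contested* at step $k$ if $g_A(k)|\alpha_i|\ge g_B(k)|\rho_i|$.

**Lemma B.1.**

*(a) $D_i(k)\ge0$ and $\rho_i\bar q_i(k)\le0$.*

*(b) If pair $i$ is contested at step $k$, then $D_i(k+1)\ge D_i(k)$.*

*(c) If pair $i$ is not contested before step $k$, then $D_i(k)=0$. If it is never contested, the output on this pair is the corner with $p_i=0$ and $q_i=-\epsilon\operatorname{sign}\rho_i$.*

*Proof.* The case $\alpha_i=\rho_i=0$ is trivial. Otherwise, after exchanging or negating the two blocks, assume $\alpha_i,\rho_i\ge0$. The gradients on the left and right blocks are positive multiples of $-(g_A\alpha_i+g_B\rho_i)$ and $-(g_A\alpha_i-g_B\rho_i)$.

The left block always steps down. Its ideal mean is $-m_k$, where $m_k=\mathbb E\min(U+\sum_{j<k}\eta_j,\epsilon)$ is non-decreasing in $k$. The right block has an ideal mean $m'_k\in[-m_k,m_k]$. It steps up when the pair is not contested, and otherwise it steps down or stays. All three claims now follow from

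$$D_i(k)=\alpha_i(m_k-m_k')/2,\qquad\bar q_i(k)=-(m_k+m_k')/2,$$

and from the assumption on the total step length. ∎

The next lemma says that a run which ends with a small loss on $a$ is almost optimal against $b$.

**Lemma B.2.** *Suppose that $g_B\ge c_0$ on the whole ball. Put $\Gamma=2e^{2\epsilon\tau\|\alpha\|_1}/c_0$. Every regular run satisfies*

$$g(\alpha\cdot u)\le\Gamma g_A(K),\qquad \rho\cdot q(K)\le-\epsilon\|\rho\|_1+2\epsilon\,\Gamma^{2n+1}\|\alpha\|_1\,g_A(K).$$

*Proof.* Put $h_k=g(\alpha\cdot u-\sum_iD_i(k))$. By (2),

$$h_k/\Gamma<g_A(k)/g_B(k)<\Gamma h_k,\qquad h_K\le\Gamma g_A(K).$$

Lemma B.1(a) gives $g(\alpha\cdot u)\le h_K$, which proves the first claim.

Let $\chi_i=|\rho_i|/|\alpha_i|\in[0,\infty]$, with $0/0=0$. Pair $i$ is contested exactly when $\chi_i\le g_A/g_B$. The $n+1$ intervals $(\Gamma^{2j}h_K,\Gamma^{2j+2}h_K)$, for $0\le j\le n$, are disjoint, so one of them contains no $\chi_i$. For that $j$, set

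$$H=\Gamma^{2j+1}h_K,\qquad J=\{i:\chi_i\le H/\Gamma\}.$$

If $h_k<H$, only pairs in $J$ can be contested at step $k$. If $h_k\ge H$, all pairs in $J$ are contested.

Suppose that $k$ is the first index with $h_k\ge H$. By Lemma B.1(c), all the damage at step $k$ comes from $J$. By parts (a) and (b) and induction, the damage from $J$ never decreases afterwards, and $h_l\ge h_k\ge H$ for all $l\ge k$. This contradicts $h_K<H$.

So pairs outside $J$ are never contested. Part (c) then gives

$$\rho\cdot q(K)\le-\epsilon\|\rho\|_1+2\epsilon\sum_{i\in J}|\rho_i|.$$

Finally, $\sum_{i\in J}|\rho_i|\le\Gamma^{2n}h_K\|\alpha\|_1\le\Gamma^{2n+1}g_A(K)\|\alpha\|_1$. ∎

## C PGD training turns into standard training

We prove Theorem 3.3. Write $B=B_s$. Since $s$ is aligned, there are $\Delta,\mu\in(0,1]$ such that $s_i\rho_i\ge2\mu$ for all $i$ on the compact set

$$S=\{\rho:B(\rho)\le B(\rho_s)+\Delta\}.$$

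Fix $\lambda\le\Delta/G^2$. Constants $C$ may change from line to line, and they depend only on $P,\epsilon,\beta,s,\lambda$.

Let $(p^j,q^j)$ be the output of the attack at iteration $j$. Holding it fixed, define the convex functions

$$A^j(\alpha)=\mathbb E\,\ell(\alpha\cdot(u+p^j)),\qquad B^j(\rho)=\mathbb E\,\ell(\rho\cdot(z+\beta s+q^j)).$$

Then (1) is a gradient step on $A^j+B^j$.

**The task $a$ is fitted under any attack.** We use a standard comparison argument, as in Ji & Telgarsky (2019). For $t\ge2$, put $\alpha'=\alpha^\circ\log t$. By (A1), $A^j(\alpha')\le1/t$. Also, $\|\nabla A^j\|^2\le G^2A^j$. Convexity and $\lambda G^2\le1$ give

$$\|\alpha^{j+1}-\alpha'\|^2\le\|\alpha^j-\alpha'\|^2+2\lambda/t-\lambda A^j(\alpha^j).$$

Summing, we obtain a constant $C_1$ such that

$$\max_{j\le t}\|\alpha^j\|_1\le C_1\log t,\qquad\sum_{j<t}A^j(\alpha^j)\le C_1\log^2t.\tag{3}$$

This holds for *every* sequence of perturbations in the ball.

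Now fix $\tau>0$ such that

$$4\epsilon\tau\le\gamma-\beta,\qquad 2\epsilon\tau C_1(2n+1)\le1/2.$$

Put $c=\tau^2/2$. If $R\le e^{cN}$, then $\zeta\le4ne^{-3cN}$. By choosing $N_0$ large, we can make $\zeta$ smaller than any given constant. In particular, we assume $\zeta\le1/2$.

**The weights of the task $b$ stay bounded.** Write $m=\rho\cdot(z+\beta s+q)$ for the attacked margin. Some template has $\rho\cdot z\le-\gamma\|\rho\|_1$. For this template and regular starts, (2) and Lemma B.1(a) give $m\le-(\gamma-\beta)\|\rho\|_1/2$.

We always have $mg(m)\le1$, and $mg(m)\le m/2$ when $m\le0$. Therefore

$$\|\rho^{t+1}\|^2\le\|\rho^t\|^2+2\lambda\Big(1-\frac{\pi(\gamma-\beta)}8\|\rho^t\|_1\Big)+\lambda^2G^2.$$

The norm decreases whenever it exceeds a constant, and each step has length at most $\lambda G$. So $\|\rho^t\|\le C$ for all $t$, and $g_B\ge c_0>0$ on every ball. By (3) and the choice of $\tau$, Lemma B.2 applies at every iteration $j\le T$ with

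$$\Gamma^{2n+1}\le CT^{1/2},\qquad\Gamma\le CT^{1/6}.$$

Here $T$ is still to be chosen, and the constants do not depend on it.

**Training reaches the trap.** Alignment gives $\rho_s\cdot q\ge-\epsilon\rho_s\cdot s$ for every perturbation. Hence $B^j(\rho_s)\le B(\rho_s)$. In the other direction, Lemma B.2 and $\|\rho\|_1\ge\rho\cdot s$ give, for $j<T$,

$$B^j(\rho^j)\ge B(\rho^j)-CT^{1/2}(\log T)A^j(\alpha^j)-C\zeta.$$

The last term accounts for irregular starts. Expanding $\|\rho^{j+1}-\rho_s\|^2$ and using convexity gives the usual regret bound

$$\sum_{j<T}\big(B^j(\rho^j)-B^j(\rho_s)\big)\le\frac{\|\rho_s\|^2}{2\lambda}+\frac{T\lambda G^2}2.$$

Together with (3), these inequalities yield

$$\frac1T\sum_{j<T}\Big(B(\rho^j)-B(\rho_s)+T^{3/4}A^j(\alpha^j)\Big)\le\frac\Delta2+C\zeta+CT^{-1/4}\log^3T.$$

For large $T$ and $N_0$, the right side is at most $\Delta$. So some $t_0<T$ satisfies $\rho^{t_0}\in S$ and $A^{t_0}(\alpha^{t_0})\le T^{-3/4}$.

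The first claim of Lemma B.2 now gives $g(\alpha^{t_0}\cdot u)\le2\Gamma T^{-3/4}/\pi$ for every template. Since $\ell\le2g$ when $g\le1/2$, for large $T$ we obtain

$$A(\alpha^{t_0})\le CT^{-1/2}.\tag{4}$$

**Training stays in the trap.** Let $(\hat\alpha^t,\hat\rho^t)$ equal the true iterates up to $t_0$ and follow gradient descent on $A+B$ afterwards. Both functions are convex and $G^2$-smooth. Their gradient steps are therefore non-expansive and do not increase their values. In particular, $\hat\rho^t\in S$ for $t\ge t_0$, and $\hat\rho^t\to\rho_s$.

The bounds (3) also apply to $\hat\alpha^t$, with $p^j=0$ for $j\ge t_0$. For $t\ge2T$, monotonicity then gives $A(\hat\alpha^t)\le2C_1t^{-1}\log^2t$. For smaller $t$ we use (4). Writing $\bar t=\max(t,T)$, we have for all $t\ge t_0$

$$A(\hat\alpha^t)\le C\bar t^{-1/2},\qquad\|\hat\alpha^t\|_1\le C_1\log\bar t.\tag{5}$$

Take any $(\alpha,\rho)$ within distance $\mu$ of $(\hat\alpha^t,\hat\rho^t)$. Then $s_i\rho_i\ge\mu$, and $g_B\ge c_1$ on every ball for a constant $c_1>0$. Also, $g(\alpha\cdot u)\le C\bar t^{-1/2}$ for every template.

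Consider any regular PGD run at these weights. As long as no pair has been contested, (2) and Lemma B.1(c) give

$$g_A(k)\|\alpha\|_1\le e^{2\epsilon\tau\|\alpha\|_1}g(\alpha\cdot u)\|\alpha\|_1\le C\bar t^{-1/3}\log\bar t.\tag{6}$$

Fix $T$ so large that, for all $\bar t\ge T$, the right side is below $c_1\mu$ and $g(\alpha\cdot u)<1/2$. Since $g_B|\rho_i|\ge c_1\mu$, induction on $k$ shows that no pair is ever contested. The run therefore returns $-\epsilon v(y)$. Moreover, $\alpha\cdot u>0$ and $\operatorname{sign}\rho=s$.

For the zero start, it follows by induction on $t$ that the true iterates equal $(\hat\alpha^t,\hat\rho^t)$ forever.

For random starts, a true update from within this neighborhood differs from a gradient step on $A+B$ by at most $C\zeta$. By non-expansiveness, the distance to $(\hat\alpha^t,\hat\rho^t)$ is at most $C\zeta t$, as long as this quantity is at most $\mu$. For $t\le e^{cN}$ we have $C\zeta t\le Ce^{-2cN}\le\mu$, once $N_0$ is large.

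This proves (i) and the first two claims of (ii).

**The limit is the standard max-margin direction.** We follow an argument of Ji et al. (2020), keeping the constants uniform. Since $A(\alpha)\ge e^{-G\|\alpha\|}/2$, (5) gives

$$\|\hat\alpha^t\|\ge\frac{\log t}{2G}-C.\tag{7}$$

Let $\kappa=\min_u\alpha_{\rm mm}\cdot u>0$, and fix $\nu>0$. Whenever $r=\|\alpha\|$ exceeds a constant $r_\nu\ge1$,

$$A\big((1+\nu)r\,\alpha_{\rm mm}\big)\le e^{-(1+\nu)\kappa r}\le\frac\pi2e^{-\kappa r}\le A(\alpha).$$

By (7), this applies to $\hat\alpha^t$ from some time $t_\nu\ge T$ onwards, and $t_\nu$ does not depend on $N$ or on the attack. For the step $d^t=-\lambda\nabla A(\hat\alpha^t)$, convexity then gives

$$(1+\nu)\,d^t\cdot\alpha_{\rm mm}\ge\frac{d^t\cdot\hat\alpha^t}{\|\hat\alpha^t\|}\ge\|\hat\alpha^{t+1}\|-\|\hat\alpha^t\|-\tfrac12\|d^t\|^2.$$

The descent lemma gives $\sum_{t\ge t_0}\|d^t\|^2\le2\lambda A(\alpha^{t_0})\le C$. Summing from $t_\nu$ and using (5), we get

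$$(1+\nu)\,\hat\alpha^t\cdot\alpha_{\rm mm}\ge\|\hat\alpha^t\|-C_\nu.$$

As $\nu$ is arbitrary, (7) shows that the direction of $\hat\alpha^t$ converges to $\alpha_{\rm mm}$, uniformly in $N$ and in the attack. Since $\|\alpha^t-\hat\alpha^t\|\le1$ up to $t_{\max}$, the same bound holds for $\alpha^t$ after enlarging $\omega$. ∎

## D An explicit dataset with induced catastrophic overfitting

We prove Theorem 3.4. The dataset uses one strong feature and many weak ones, as in Tsipras et al. (2019). Put $M=(n-2)\theta^2/4$, and take $n$ so large that $M(M-2)>24n$. In particular, $M>4$. There are two kinds of template.

- **Typical**, with probability $1-\sigma$: $u=Me_2$ and $z=Me_1$.
- **Rare**, with probability $\sigma$: $u=u^*:=2e_2+\frac\theta2(e_3+\dots+e_n)$, and $z$ is uniform on $\{\pm2\}^n$.

Assumption (A1) holds with $\alpha^\circ=e_2$, and (A2) holds because $\gamma\ge2$. We choose $G$ to be valid for all $\beta\in[0,2]$, so that it depends only on $\theta$.

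By symmetry, $\min B_s$ does not depend on $s_2,\dots,s_n$. Suppose a minimizing pattern had $s_1=-1$. By Proposition 3.2, its minimizer would have $\rho_1<0$. Negating both $s_1$ and $\rho_1$ would then preserve the rare part of the loss and strictly lower the typical part, a contradiction. So all patterns with $s_1=1$ are minimizing, and hence aligned.

**Without injection, training stays robust.** We claim that, for $\beta=0$ and all $t\ge1$,

$$\rho=\rho_1e_1,\quad\rho_1>0,\quad\alpha_1=0,\quad\alpha_2\ge\lambda M/4,\quad|\alpha_i|\le2\lambda\ \ (i\ge3).$$

At zero weights the attack returns its first start, which has mean zero. The first update thus gives $\alpha=\lambda\,\mathbb Eu/2$ and $\rho=\lambda\,\mathbb Ez/2$, and the claim holds at $t=1$.

Suppose it holds at time $t$. The supports of $\alpha$ and $\rho$ are disjoint, so the gradient signs are constant on the ball. On each pair with a nonzero weight, the attack returns $(p_i,q_i)=-(\operatorname{sign}\alpha_i,\operatorname{sign}\rho_i)$. All runs tie. On the other pairs, the attack therefore returns the first start, which has mean zero and does not affect the loss. We now check each coordinate.

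- The weight $\alpha_1$ stays zero because $u_1=0$. For $i\ge2$, $\rho_i$ stays zero because $\mathbb E[z_i\mid z_1]=0$.
- The weight $\alpha_2$ increases because $u_2>1$.
- For $i\ge3$, the update of $\alpha_i$ has size at most $2\lambda$. If $\alpha_i\ne0$, the update has the opposite sign, because $|u_i|<1$.
- The weight $\rho_1$ is updated by the map $r\mapsto r+\lambda\,\mathbb E[g(r(z_1-1))(z_1-1)]$. This map is increasing and is positive at $0$.

The claim follows. The two robust margins of a typical sample are at least $\lambda(M(M-1)/4-2n)>0$ and $\rho_1(M-1)>0$. This proves (i).

**With injection, training is robust at first.** Define

$$X=\lambda\sum_{j<t}\mathbb E[g_A\mathbf 1_{\rm typical}],\qquad Y=\lambda\sum_{j<t}\mathbb E[g_B\mathbf 1_{\rm typical}].$$

The corresponding sums over rare templates are at most $\lambda\sigma t$. Margins at iteration $j$ are at most $\lambda jG^2$, and $g(1)>1/4$. For $1\le t\le1/(8\sigma\lambda G^2)$, it follows that

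$$X,Y\ge\tfrac18\min(\lambda t,G^{-2})\ge\lambda\sigma t.$$

Whatever the attack does, (1) therefore gives

$$\alpha_2\ge(M-1)X,\quad|\alpha_i|\le3X\ \ (i\ne2),\qquad\rho_1\ge(M-2)Y,\quad|\rho_i|\le8Y\ \ (i\ne1).$$

The robust margins of a typical sample are at least $((M-1)^2-3n)X>0$ and $(M(M-2)-24n)Y>0$. This proves (ii).

**Robustness is then lost.** We have $Me_2\cdot u^*=2M\ge4+M=\|u^*\|^2$, so $\alpha_{\rm mm}=u^*/\|u^*\|$. For every template,

$$u^*\cdot u\le2M<2\theta+2M=\theta\|u^*\|_1.$$

By Theorem 3.3(ii), every template satisfies $\alpha^t\cdot u<\theta\|\alpha^t\|_1$ once $\omega(t)$ is small enough. No sample is then robust at radius $\theta$.

On the other hand, $\alpha^t\cdot u>0$, and $\operatorname{sign}\rho^t=s$ implies $\rho^t\cdot(Me_1+rs)>0$ for all $r\ge0$. Taking $r=\beta$ and $r=\beta-1$ shows that typical samples are classified correctly, both when clean and after the perturbation $-v(y)$. Theorem 3.3(i) completes the proof of (iii). ∎

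## E Curvature and prevention methods

**Proof of Proposition 4.1.** The input gradients of the two margins are the orthogonal vectors $[\alpha,0]/(2N)$ and $[0,\rho]/(2N)$. The top eigenvalue of the Hessian at a clean sample is therefore

$$\frac1{2N}\max\Big(\ell''(\alpha\cdot u)\|\alpha\|^2,\ \ell''(\rho\cdot(z+\beta s))\|\rho\|^2\Big).$$

The first entry tends to zero by (5). The second converges because $\rho^t\to\rho_s$.

The input gradient of the loss is $-[g_A\alpha,g_B\rho]/(2N)$. By (6), its direction converges to that of $-[0,\rho_s]$, both at the clean sample and at every regular random start. A single random start is irregular with probability at most $4ne^{-4cN}$.

Finally, the true adversarial loss is at least $\pi(\epsilon\|\alpha^t\|_1-\alpha^t\cdot u)$, which tends to infinity for the given template. From iteration $T$ onwards, the PGD loss equals $A(\alpha^t)+B(\rho^t)$, which is non-increasing. ∎

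**Proof of Proposition 6.1.** Each PGD step has a non-negative inner product with the gradient. As the loss is convex in the input, it never decreases along a run.

Suppose that $\alpha^j\cdot u\le r\|\alpha^j\|_1$ for some template, and put $r'=(r+\epsilon)/2$. With probability at least $((\epsilon-r')/(2\epsilon))^{2nN}$, the first start has all pixels of pair $i$ in $-\operatorname{sign}(\alpha_i^j)[r',\epsilon]$, for every $i$ with $\alpha^j_i\ne0$. The loss at this start, and hence at the output, is then at least $(r'-r)\|\alpha^j\|_1$.

Appendix C bounds $\rho^j$ for all $j$, so the loss on $b$ is at most $C$. The loss on $a$ at the output is therefore at least

$$\max\big((r'-r)\|\alpha^j\|_1-C,\ \ell(G\|\alpha^j\|)\big).$$

This is bounded below by a positive constant that depends on $r$ but not on $\alpha^j$. Each $r$-vulnerable iterate thus contributes at least $e^{-C'_rN}$ to the sum in (3), for some constant $C'_r$. The result follows. ∎

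**Proof of Proposition 6.2.** The targeted attack has the same symmetries as PGD, so (1) and (3) hold when $\lambda\le1/G^2$. With probability $1/3$ the target is $(-a,b)$, in which case $p=-\epsilon\operatorname{sign}\alpha$. Each $\epsilon$-vulnerable iterate therefore contributes at least $\pi(\log2)/3$ to the sum in (3). ∎
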